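\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\dd}{\mathrm d}
\newcommand{\st}{\mathrm{st}}

\begin{document}

\title{Short proofs for the pair correlation functions and the subcritical equilibrium of iterated cluster point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Markov chain of point processes in which each generation comes from the preceding one by independent clustering, thinning, retention, and the addition of stationary noise. M{\o}ller and Christoffersen found a formula for its pair correlation functions and, for a fixed subcritical reproduction system with independent identically distributed noise, a coupling with an equilibrium. We give short, self-contained proofs of both theorems by treating reproduction as a single cluster operation. The formula follows from counting two kinds of pairs, and it holds whenever the stationary initial state and the noise have pair correlation functions. One geometric series of intensities gives existence of the equilibrium, the coupling from almost every initial state, and uniqueness among stationary laws of finite intensity. An example shows that uniqueness can fail among arbitrary laws.
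\end{abstract}

\noindent\textbf{Keywords:} Branching with immigration; cluster process; coupling; invariant distribution; pair correlation function.

\smallskip
\noindent\textbf{Mathematics Subject Classification:} Primary 60G55; secondary 60J80.

\section{Introduction}\label{s:intro}

Our subject is the Markov chain $G_0,G_1,\ldots$ of point processes on $\R^d$ that M{\o}ller and Christoffersen \cite{MC} introduced to describe successive generations of a population. Let $\mathcal N$ be the space of locally finite subsets of $\R^d$, with the $\sigma$-field generated by the counts $\omega(A)=\#(\omega\cap A)$ in Borel sets $A$. A point process $X$ is a random element of $\mathcal N$. It is stationary if translations preserve its law, and then $\E X(A)=\rho_X|A|$, where $\rho_X$ is the intensity and $|A|$ is the volume.

Unless another starting state is specified, $G_0$ is stationary with $0<\rho_{G_0}<\infty$. Four steps lead from $G_{n-1}$ to $G_n$. The random choices in them are independent of one another and of the past.
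\begin{enumerate}
\item[(a)] Clustering: Each $x\in G_{n-1}$ has a random number of offspring, with a common law of finite mean $\beta_n$ and finite variance $\nu_n$. Their displacements from $x$ are independent and identically distributed (IID) with probability density $f_n$.
\item[(b)] Thinning: Each offspring survives with probability $p_n$.
\item[(c)] Retention: Each $x\in G_{n-1}$ is itself kept with probability $q_n$.
\item[(d)] Noise: A stationary point process $Z_n$ of finite intensity is added to the surviving offspring and the retained points. The result is $G_n$.
\end{enumerate}

There are two main results in \cite{MC}. The first, Theorem~3.3 there, is a formula for the pair correlation function (PCF) of $G_n$ when the PCFs of $G_0$ and the $Z_n$ have a certain convolution form. The second, Theorem~4.2 there, assumes that the reproduction does not depend on $n$, that $\beta p+q<1$, and that the noise is IID with positive intensity. It provides an invariant distribution $\Pi$ and, from $\Pi$-almost every starting state, a coupling with the time-stationary chain that eventually succeeds on any compact set. It also asserts that $\Pi$ is unique.

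We prove both results, the first for arbitrary PCFs. Uniqueness is proved in a class containing all initial laws that the model admits, namely the stationary ones of finite intensity; some restriction is necessary. The simplification comes from regarding a retained parent as a member of its own cluster. Steps (a)--(c) then become one cluster operation. It acts linearly on the intensity and the covariance density, and both of these add under independent superposition. The proofs of the two theorems use only conditioning and elementary integration theory.

Section~\ref{s:related} sets up the cluster operation and compares our argument with earlier work. The PCF formula is proved in Section~\ref{s:moments} and the coupling theorem in Section~\ref{s:same}. Appendix~\ref{a:pcf} identifies the PCF of $\Pi$ when the noise has a PCF, and Appendix~\ref{a:example} contains the example of non-uniqueness.

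\section{Assumptions and related work}\label{s:related}

Items (i)--(ii) put the model in the form we use.
\begin{enumerate}
\item[(i)] The \emph{brood} of a parent at step $n$ is the set of displacements of its surviving offspring, together with the point $0$ if the parent is retained. A typical brood $C_n$ has mean measure
\[
\mu_n=\beta_np_nf_n+q_n\delta_0,\qquad\text{of total mass}\quad m_n=\beta_np_n+q_n,
\]
where $\delta_0$ is the unit mass at $0$ and a density is identified with its measure. For a countable random set $X$, attach to the points $x\in X$ IID copies $C_{n,x}$ of $C_n$, independently of $X$, and put $B_nX=\bigcup_{x\in X}(x+C_{n,x})$. Then (a)--(d) read
\begin{equation}\label{e:model}
G_n=B_nG_{n-1}\cup Z_n.
\end{equation}

\item[(ii)] The displacement of an offspring has a density, and a stationary process of finite intensity almost surely misses any given countable set. Hence, by conditioning, the unions of translated broods and of independent processes formed below are almost surely disjoint, so their counts add.
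\end{enumerate}

Items (iii)--(iv) describe the background and what we borrow.
\begin{enumerate}
\item[(iii)] The model of \cite{MC} extends those of Felsenstein \cite{Fel} and Shimatani \cite{Shi}. Shimatani obtained the PCF formula for Poisson noise without retention. For a related subcritical model in continuous time, Chernousova, Hryniv, and Molchanov \cite{CHM} proved exponentially fast convergence to a steady state.

\item[(iv)] Our tools are classical. Sorting pairs by whether they share a parent is the standard way to find second moments of a cluster process; see \cite[Section~6.3]{DVJ} and, for autocorrelation measures, \cite{BBM}. Br\'emaud \cite[Section~2]{Bre} allows clusters to contain their centre, and bounds total variation distances for iterated clusters by a geometric series of intensities. Equation \eqref{e:model} is a spatial version of the integer-valued autoregressions in \cite{AA,Kir}, whose stationary solutions are sums over past immigrants. That step (b) can be absorbed into step (a) is noted in \cite{MC}. The construction of the equilibrium from past noise, the coupling through common noise, and the use of a first moment to control that coupling are also taken from \cite{MC}.
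\end{enumerate}

Items (v)--(vi) compare our proofs with those in \cite{MC}, the only earlier proofs of the two theorems that we know.
\begin{enumerate}
\item[(v)] For the PCF formula, \cite{MC} computes the PCFs of the offspring before and after thinning, and a cross moment between offspring and retained points. Six kinds of pairs then lead to a recursion with six terms, which is solved with a separate convolution lemma. Here one count of two kinds of pairs, together with additivity, gives the recursion already in factorised form. The same two facts give the PCF of $\Pi$. For that, \cite[Appendix~B]{MC} needs a second genealogical count, with five kinds of pairs and a sixfold integral.

\item[(vi)] For the coupling theorem the saving is smaller. We need neither convolution powers of the offspring law nor the characterisation of laws by void probabilities: the only quantitative input is that reproduction multiplies intensities by $\beta p+q$. The argument also settles two points in the proof in \cite{MC}. There the set $\Omega$ of starting states is defined through a random time that depends on the compact set, and the coupling time leaves out the descendants of the time-stationary chain's initial state. Here $\Omega$ is one deterministic set, and the descendants of both initial states are counted.
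\end{enumerate}

\section{First and second order moments}\label{s:moments}

\subsection{Intensities}

\begin{proposition}\label{p:int}
If $X$ is stationary with finite intensity, then $B_nX$ is stationary with intensity $m_n\rho_X$. Consequently $G_n$ is stationary with intensity $\rho_{G_n}=m_n\rho_{G_{n-1}}+\rho_{Z_n}$.
\end{proposition}

\begin{proof}
In law, $B_n$ commutes with translations. Conditioning on $X$ gives
\[
\E(B_nX)(A)=\E\sum_{x\in X}\mu_n(A-x)=\int \E X(A-s)\,\mu_n(\dd s)=m_n\rho_X|A|.
\]
In particular, $B_nX$ is almost surely locally finite. The last assertion follows from \eqref{e:model} by induction.
\end{proof}

\subsection{Pair correlation functions}

\subsubsection{Preliminaries}

Write $\sum^{\ne}$ for a sum over ordered pairs of distinct points. A stationary process $X$ of finite intensity has PCF $g_X$ if $g_X\ge0$ is locally integrable and, for all Borel functions $h\ge0$ on $\R^d\times\R^d$,
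\begin{equation}\label{e:pcf}
\E\sum_{x,y\in X}^{\ne}h(x,y)=\rho_X^2\int H(u)g_X(u)\,\dd u,
\qquad H(u)=\int h(y+u,y)\,\dd y.
\end{equation}
This is the usual definition after the substitution $u=x-y$. As in \cite{MC}, functions that agree almost everywhere are identified. We work with the covariance density
\[
\gamma_X=\rho_X^2(g_X-1),
\]
which is $0$ when $\rho_X=0$.

Convolving $g_X$ or $\gamma_X$ with a finite measure preserves local integrability. This is obvious for the PCFs in \cite[Theorem~3.3]{MC}, where $\gamma_X$ is integrable. In general, let $D$ be the unit ball and take $h(x,y)=1_D(y)1_{D+w}(x-y)$ in \eqref{e:pcf}. The Cauchy--Schwarz inequality and stationarity give
\begin{equation}\label{e:bound}
|D|\,\rho_X^2\int_{D+w}g_X\le \E\{X(D)X(2D+w)\}\le\E\{X(2D)^2\}<\infty .
\end{equation}
This bound is uniform in $w\in\R^d$, so it can be integrated against a finite measure.

\subsubsection{First main result}

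A tilde denotes reflection in the origin. Let $c_n=(\nu_n+\beta_n^2-\beta_n)/\beta_n^2$, with $c_n=0$ if $\beta_n=0$, and put
\begin{align*}
M_n&=\mu_n*\tilde\mu_n=(\beta_np_nf_n+q_n\delta_0)*(\beta_np_n\tilde f_n+q_n\delta_0),\\
\kappa_n&=c_n(\beta_np_n)^2f_n*\tilde f_n+\beta_np_nq_n(f_n+\tilde f_n).
\end{align*}
Further, let $M_{i,n}=M_{i+1}*\cdots*M_n$ for $i<n$, and $M_{n,n}=\delta_0$.

\begin{theorem}\label{t:pcf}
If $G_0,Z_1,Z_2,\ldots$ have PCFs, then so does every $G_n$, and
\begin{equation}\label{e:main}
\gamma_{G_n}=\gamma_{G_0}*M_{0,n}+\sum_{i=1}^n(\rho_{G_{i-1}}\kappa_i+\gamma_{Z_i})*M_{i,n}.
\end{equation}
In particular, suppose $g_{G_0}-1=af_0*\tilde f_0$ and $g_{Z_i}-1=b_if_{Z_i}*\tilde f_{Z_i}$ for real numbers $a,b_i$ and probability densities $f_0,f_{Z_i}$. Then, whenever $\rho_{G_n}>0$,
\begin{align*}
g_{G_n}-1={}&\Bigl(\frac{\rho_{G_0}}{\rho_{G_n}}\Bigr)^2af_0*\tilde f_0*M_{0,n}
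+\sum_{i=1}^n\frac{\rho_{G_{i-1}}}{\rho_{G_n}^2}\,\kappa_i*M_{i,n}\\
&+\sum_{i=1}^n\Bigl(\frac{\rho_{Z_i}}{\rho_{G_n}}\Bigr)^2b_if_{Z_i}*\tilde f_{Z_i}*M_{i,n}.
\end{align*}
\end{theorem}

The last display is \cite[Theorem~3.3]{MC}, where the term $i=n$ of the final sum is written separately.

\subsubsection{Proof of Theorem~\ref{t:pcf}}

Applied to \eqref{e:model}, the lemma below shows inductively that $G_n$ has a PCF and that
\[
\gamma_{G_n}=\gamma_{G_{n-1}}*M_n+\rho_{G_{n-1}}\kappa_n+\gamma_{Z_n}.
\]
Iterating this identity gives \eqref{e:main}, and division by $\rho_{G_n}^2$ gives the special case.

\begin{lemma}\label{l:pairs}
Let $X,X_1,X_2,\ldots$ be stationary point processes with PCFs.
\begin{enumerate}
\item[(1)] The process $B_nX$ has a PCF, and $\gamma_{B_nX}=\gamma_X*M_n+\rho_X\kappa_n$.
\item[(2)] Suppose the $X_i$, finitely or countably many, are independent, $\sum_i\rho_{X_i}<\infty$, and $\sum_i\gamma_{X_i}$ is locally integrable. Then $\bigcup_iX_i$ has a PCF, and its covariance density is $\sum_i\gamma_{X_i}$.
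\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ and $H$ be as in \eqref{e:pcf}, and drop the index $n$.

(1) On average a brood contains $c(\beta p)^2$ ordered pairs of distinct surviving offspring, and the difference within such a pair has density $f*\tilde f$. It also contains on average $\beta pq$ pairs of a surviving offspring and the retained parent, with difference density $f$ in one order and $\tilde f$ in the other. Hence $\E\sum^{\ne}_{s,t\in C}H(s-t)=\int H\kappa$.

Two distinct points of $BX$ have either different parents or the same parent. Given $X$, different broods are independent with mean measure $\mu$. Therefore
\begin{align*}
\E\sum_{v,w\in BX}^{\ne}h(v,w)
={}&\iint\E\sum_{x,y\in X}^{\ne}h(x+s,y+t)\,\mu(\dd s)\,\mu(\dd t)\\
&+\rho_X\,\E\sum_{s,t\in C}^{\ne}\int h(x+s,x+t)\,\dd x\\
={}&\rho_X^2\iiint H(u+s-t)g_X(u)\,\dd u\,\mu(\dd s)\,\mu(\dd t)+\rho_X\int H\kappa\\
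={}&\int H\cdot(\rho_X^2\,g_X*M+\rho_X\kappa).
\end{align*}
The function in parentheses is locally integrable, so it is $\rho_{BX}^2g_{BX}$. Since $M$ has mass $m^2$, subtracting $\rho_{BX}^2=m^2\rho_X^2$ leaves $\gamma_X*M+\rho_X\kappa$.

(2) Consider the left side of \eqref{e:pcf} for the union. Pairs within $X_i$ contribute $\int H\cdot(\rho_{X_i}^2+\gamma_{X_i})$. For $i\ne j$, pairs in $X_i\times X_j$ contribute $\rho_{X_i}\rho_{X_j}\int H$, by independence. These non-negative terms add up to $\int H\cdot\{(\sum_i\rho_{X_i})^2+\sum_i\gamma_{X_i}\}$.
\end{proof}

\section{A fixed reproduction system}\label{s:same}

In this section the law of the brood does not depend on $n$, and we write $B,m,M,\kappa$ without an index. The processes $Z_n$, now indexed by all integers, are IID copies of a stationary point process $Z$. We assume
\[
m=\beta p+q<1\quad\text{and}\quad 0<\rho_Z<\infty,
\qquad\text{and set}\quad \rho_G=\frac{\rho_Z}{1-m}.
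\]

\subsection{Limiting pair correlation function}

Suppose in this subsection that $Z$ has a PCF. The convolution power $M^{*j}$ has mass $m^{2j}$, where $M^{*0}=\delta_0$. So by \eqref{e:bound} we may define locally integrable functions $\gamma_G$ and $g_G$ by
\begin{equation}\label{e:limit}
\gamma_G=\rho_G^2(g_G-1)=(\rho_G\kappa+\gamma_Z)*\sum_{j=0}^\infty M^{*j}.
\end{equation}
Binomial expansion of $M^{*j}$ turns this into the limiting PCF of \cite[Section~4.1]{MC}. If $G_0$ has intensity $\rho_G$ and a PCF, then every $G_n$ has intensity $\rho_G$, and \eqref{e:main} becomes
\[
\gamma_{G_n}-\gamma_G=(\gamma_{G_0}-\gamma_G)*M^{*n}.
\]
By \eqref{e:bound} it follows that $\int_K|g_{G_n}-g_G|=O(m^{2n})$ for every compact $K$.

\subsection{Second main result}

This subsection uses no second moments. For a countable random set $X$, let $X=B^0X,B^1X,B^2X,\ldots$ be its evolution without noise, with fresh broods at each step. Take the sequences $(B^kZ_i)_{k\ge0}$, $i\in\mathbb Z$, to be IID, and define
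\begin{equation}\label{e:st}
G_n^{\st}=\bigcup_{i\le n}B^{n-i}Z_i,\qquad n\in\mathbb Z.
\end{equation}
This is the process constructed in \cite{MC}. For $\omega\in\mathcal N$ and compact $K\subset\R^d$, put
\[
V_K(\omega)=\E\sum_{n=0}^\infty(B^n\omega)(K),
\]
and let $\Omega$ be the set of $\omega\in\mathcal N$ such that $V_K(\omega)<\infty$ for all compact $K$.

\begin{theorem}\label{t:eq}
Assume a fixed reproduction system with $\beta p+q<1$, and IID stationary noise with $0<\rho_Z<\infty$.
\begin{enumerate}
\item[(1)] The sequence $(G_n^{\st})_{n\in\mathbb Z}$ is a time-stationary Markov chain on $\mathcal N$ that evolves by (a)--(d). The law $\Pi$ of $G_0^{\st}$ is stationary with intensity $\rho_G$.
\item[(2)] The set $\Omega$ is measurable and has probability one under every stationary law of finite intensity. In particular, $\Pi(\Omega)=1$.
\item[(3)] For each $\omega\in\Omega$, the chain started at $G_0=\omega$ can be coupled with $(G_n^{\st})$ so that for every compact $K$ there is an almost surely finite random time $T_K(\omega)$ with
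\[
G_n\cap K=G_n^{\st}\cap K\qquad\text{for all }n>T_K(\omega).
\]
\item[(4)] Started at any $\omega\in\Omega$, the chain converges in distribution to $\Pi$. Moreover, $\Pi$ is the only invariant distribution that gives $\Omega$ probability one, and hence the only one that is stationary with finite intensity.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{p:int}, every stationary $X$ of finite intensity satisfies
\begin{equation}\label{e:key}
\E\sum_{n=0}^\infty(B^nX)(K)=\sum_{n=0}^\infty m^n\rho_X|K|=\frac{\rho_X|K|}{1-m}<\infty.
\end{equation}

(1) Taking $X=Z$ gives $\E G_n^{\st}(K)=\rho_G|K|$, so $G_n^{\st}$ is almost surely locally finite. It is stationary, being a union of independent stationary processes. A time shift only relabels the IID sequences in \eqref{e:st}, which gives time-stationarity. As $B$ acts point by point, $G_n^{\st}=BG_{n-1}^{\st}\cup Z_n$, where $Z_n$ and the broods used at time $n$ are independent of each other and of the past. This is the Markov transition \eqref{e:model}.

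(2) Let $U$ be the sum of the mean measures of $B^n\{0\}$, $n\ge0$, a measure of mass $1/(1-m)$. Then $V_K(\omega)=\sum_{x\in\omega}U(K-x)$ is measurable in $\omega$, and $V_K(X)<\infty$ almost surely by \eqref{e:key}. Both claims follow, because in the definition of $\Omega$ it suffices to take balls of integer radius about the origin.

(3) Let $(B^n\omega)_{n\ge0}$ be independent of everything in \eqref{e:st}. Each $B^n\omega$ is almost surely locally finite, since $\omega\in\Omega$. Define $G_n$ by the first of the formulas
\[
G_n=B^n\omega\,\cup\bigcup_{i=1}^nB^{n-i}Z_i,
\qquad
G_n^{\st}=B^nG_0^{\st}\,\cup\bigcup_{i=1}^nB^{n-i}Z_i;
\]
the second is \eqref{e:st} with the terms $i\le0$ grouped together. As in (1), the sequence $(G_n)$ obeys \eqref{e:model}, and $G_0=\omega$. The two processes can differ only at points of $B^n\omega$ or $B^nG_0^{\st}$. So \eqref{e:key} with $X=G_0^{\st}$ gives
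\[
\E\,\#\{n\ge0:G_n\cap K\ne G_n^{\st}\cap K\}\le V_K(\omega)+\frac{\rho_G|K|}{1-m}<\infty.
\]
Thus almost surely they disagree on $K$ only finitely often. Let $T_K(\omega)$ be the last time they do, or $0$ if there is none.

(4) Let $\varphi:\mathcal N\to[0,1]$ be measurable and depend only on the points in a compact set $K$. For $\omega\in\Omega$, part (3) gives
\[
\Bigl|\E\{\varphi(G_n)\mid G_0=\omega\}-\int\varphi\,\dd\Pi\Bigr|\le\Prob\{T_K(\omega)\ge n\}\longrightarrow0.
\]
This is convergence in total variation on every compact set, which implies convergence in distribution. If $\Pi'$ is invariant and $\Pi'(\Omega)=1$, then by dominated convergence
\[
\int\varphi\,\dd\Pi'=\int\E\{\varphi(G_n)\mid G_0=\omega\}\,\Pi'(\dd\omega)\longrightarrow\int\varphi\,\dd\Pi.
\]
The events that depend only on some compact set form an algebra generating the $\sigma$-field of $\mathcal N$. Hence $\Pi'=\Pi$.
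\end{proof}

The same coupling gives a rate. Let $G_0$ be stationary with finite intensity and independent of \eqref{e:st}. Keeping only the terms of \eqref{e:key} after time $n$, we get
\[
\Prob\{T_K(G_0)>n\}\le(\rho_{G_0}+\rho_G)\,|K|\,\frac{m^{n+1}}{1-m}.
\]

\appendix

\section{The PCF of the invariant distribution}\label{a:pcf}

In the setting of Theorem~\ref{t:eq}, suppose $Z$ has a PCF. We show that $\Pi$ has the PCF $g_G$ defined in \eqref{e:limit}. Theorem~\ref{t:pcf}, with initial state $Z$ and no noise, gives
\[
\gamma_{B^kZ}=\gamma_Z*M^{*k}+\rho_Z\sum_{j=0}^{k-1}m^{k-1-j}\,\kappa*M^{*j}.
\]
Sum over $k\ge0$. The coefficient of $\kappa*M^{*j}$ becomes $\rho_Z/(1-m)=\rho_G$, so the sum is the locally integrable function $\gamma_G$. The process $G_0^{\st}$ is the union of the independent processes $B^kZ_{-k}$, $k\ge0$, whose intensities are summable. By Lemma~\ref{l:pairs}(2), its covariance density is $\gamma_G$.

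\section{Invariant distributions that are not stationary}\label{a:example}

The class of laws in Theorem~\ref{t:eq}(4) cannot in general be enlarged to all laws on $\mathcal N$. Our example adds noise to the known equilibria with exponential intensity; see \cite{Lig,Kab}.

Take $p=1$ and $q=0$, let $f$ be the standard normal density, and let $Z$ be a Poisson process. Give each parent one offspring with probability $\beta\in(0,1)$, and none otherwise. By the thinning, displacement, and superposition theorems \cite{Kin}, one step of the chain maps a Poisson process with intensity function $\lambda$ to a Poisson process with intensity function $\beta f*\lambda+\rho_Z$. Choose $\theta\in\R^d$ with $\beta\exp(\|\theta\|^2/2)=1$, and for $t\ge0$ put
\[
\lambda_t(x)=\rho_G+t\exp(\theta\cdot x).
\]
Then $\beta f*\lambda_t+\rho_Z=\lambda_t$. So the Poisson laws $\Pi_t$ with intensity functions $\lambda_t$ are distinct invariant distributions on $\mathcal N$, and $\Pi_0=\Pi$.

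In this example the chain does not converge to $\Pi$ from every $\omega\in\mathcal N$, since otherwise dominated convergence would give $\Pi_t=\Pi$ for all $t$. Here $f$ is positive everywhere and $c=0$. Thus neither of these conditions allows one to take $\Omega=\mathcal N$, contrary to a remark that follows Theorem~4.2 in \cite{MC}.

\end{document}
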